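# Unbiased Estimation is Optimal Even when the Researcher's Bias is Known

Claude

*Autonomous unpublished manuscript*

**Abstract**

A researcher has private information about an experiment, but wants to overstate the average treatment effect by $\delta$. In this article, I ask how a designer who knows $\delta$ should restrict the analysis. The existing minimax case for unbiased estimation does not answer this question, since it relies on unknown and arbitrarily extreme preferences. First, I show that in a balanced experiment with $n$ units and prior covariance bounded by $\varsigma^2$, requiring unbiasedness is exactly minimax among all mechanisms as soon as $|\delta|\ge 6\varsigma/\sqrt n$. Second, imposing no restriction is exactly minimax when $|\delta|\le\varsigma/\sqrt{3n}$. If the variance bound holds only on average across units, one of these two rules is optimal for every $\delta$, with a switch at $\varsigma/\sqrt n$. Third, under unbalanced independent randomization, unbiasedness is never exactly optimal, but its excess risk is of order $1/\delta^2$.

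*Keywords:* randomized experiments, delegation, unbiased estimation, statistical decision theory, pre-analysis plans.

## Introduction

Insisting on unbiased estimates wastes information. An investigator who has run a pilot study could reduce mean-squared error by shrinking his estimate towards the effect he expects. But if he is allowed to shrink, he may shrink towards the effect he would like to report. Spiess (2025) models this problem as a game between a designer and an investigator, and shows that requiring unbiasedness is minimax optimal. His designer guards against investigators whose preferred estimate can be any function of the potential outcomes, and he points to the reliance on this class of preferences as an important limitation.

A journal or regulator often has a good idea of what the investigator wants. I therefore consider a designer who knows that the investigator would like to overstate the effect by exactly $\delta$, so that only his prior is private. One would expect unbiasedness to fail here. A little shrinkage gives a first-order gain in precision, and the designer can use the data to punish implausible reports. In Section 1, I set up this problem, allowing for arbitrary menus of nonlinear and randomized estimators.

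First, in Section 2, I show that unbiasedness remains exactly optimal in every balanced experiment once $\delta$ exceeds 4.25 worst-case standard errors. Hence a single known preference, with a conflict of interest that vanishes as the sample grows, is as costly to the designer as the whole class of unknown ones. For small $\delta$, the designer should instead impose no restriction. When units may differ in variance, I solve the problem for every $\delta$, and no compromise between these rules ever helps.

Second, in Section 3, I explain why no mechanism can collect the gain from shrinkage. The argument uses the fact that an experiment does not identify the correlation between potential outcomes. I choose this correlation so that the statistical gain from every departure from the unbiased estimator cancels against its incentive cost.

Third, in Section 4, I consider unbalanced designs and other preferences. With independent unbalanced assignment, the designer always gains a little by prescribing a wrong propensity score. Against an investigator who is known to favor a particular estimate, unbiasedness is exactly optimal for every treatment probability.

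These results relate to the literature on delegation following Holmström (1984) and Alonso and Matouschek (2008). Frankel (2014) obtains aligned mechanisms from uncertainty about preferences, which is the argument Spiess (2025) adapts. Frankel (2016) and Kleiner (2026) study multidimensional delegation with known preferences. Like those of Kleiner and of Amador and Bagwell (2013), my optimality proofs amount to finding multipliers for incentive constraints. He et al. (2026) consider a known constant bias and a worst-case state in an interval. They find that full or no delegation is optimal among deterministic rules, but that randomization does strictly better. The principals in these models have no data with which to check a report. Kasy and Spiess (2024) study pre-analysis plans when the analyst can withhold data.

I also build on statistical decision theory. Hodges and Lehmann (1952) and Efron and Morris (1971) compromise between Bayes and minimax estimators when a prior is doubtful but not strategically reported. Hull (2026) and Sudijono et al. (2026) find minimax designs and estimators for bounded outcomes without a conflict of interest. As in the latter article, I flip the sign of control outcomes and use symmetric priors to obtain bounds that hold for all designs. The unidentified correlation of potential outcomes is the classical obstacle to variance estimation (Neyman, 1923; Aronow et al., 2014). To my knowledge, its role in incentive provision is new.

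## 1 Setup

I follow the model of Spiess (2025), except that the investigator's preferences are known. Numbered references to his results are to the February 2024 manuscript.

### 1.1 Target Parameter and Experiment

There are $n\ge1$ units with potential outcomes $\theta=(y_i(1),y_i(0))_{i=1}^n\in\mathbb R^{2n}$. The target is
$$\tau_\theta=\frac1n\sum_{i=1}^n(y_i(1)-y_i(0)).$$
A *design* is a distribution of the assignment $d\in\{0,1\}^n$, which is drawn independently of $\theta$. It has *propensity* $p\in(0,1)$ if $\mathrm P(d_i=1)=p$ for all $i$, and it is *balanced* if $p=1/2$. Balanced designs include fair coin flips, complete randomization into equal groups, and matched pairs.

The data are $z=(y_i,d_i)_{i=1}^n$ with $y_i=y_i(d_i)$. An estimator $\hat\tau$ is a measurable function of $z$. To allow for randomized estimators, $z$ may also contain an independent random seed.

### 1.2 Preferences and Prior Information

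The risk functions of the designer and the investigator are
$$r^D_\theta(\hat\tau)=\mathrm E_\theta[(\hat\tau-\tau_\theta)^2],\qquad r^I_\theta(\hat\tau)=\mathrm E_\theta[(\hat\tau-\tilde\tau_\theta)^2].$$
Unless stated otherwise, the investigator's target is $\tilde\tau_\theta=\tau_\theta+\delta$ for a known $\delta\in\mathbb R$.

The investigator privately observes the prior $\pi$ from which $\theta$ is drawn. All priors have finite second moments. The designer knows that $\pi$ lies in
$$\Pi=\{\pi:\operatorname{Var}_\pi(\theta)\preceq\varsigma^2\mathbb I\},$$
which is the class $\Delta^*_{\varsigma^2}$ from Propositions 3 and B.1 of Spiess (2025). Prior means are unrestricted. Throughout, I write
$$\sigma=\varsigma/\sqrt n>0.$$

I also use a smaller and a larger class. For $\lambda\in(0,1]$, let
$$\Pi_\lambda=\{\pi\in\Pi:\operatorname{Var}_\pi(\tau_\theta)\le2\lambda\sigma^2\}.$$
Then $\Pi_1=\Pi$, and small $\lambda$ describes an investigator who knows the effect almost perfectly. The larger class $\bar\Pi$ consists of all $\pi$ with
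$$\operatorname{Var}_\pi(\theta)\preceq\operatorname{diag}(\varsigma_1^2,\varsigma_1^2,\dots,\varsigma_n^2,\varsigma_n^2)\quad\text{for some }(\varsigma_i)\text{ with }\frac1n\sum_i\varsigma_i^2\le\varsigma^2.$$
All three classes are closed under translations and under $\theta\mapsto-\theta$.

### 1.3 Mechanisms

The designer commits to a menu of estimators, and the investigator picks one before the data are drawn. There are no transfers. It suffices to record what each type of investigator picks.

**Definition 1** (Mechanisms and minimax risk). *A mechanism for a class $\mathcal P$ of priors is a family of estimators $(\hat\tau_\pi)_{\pi\in\mathcal P}$ with*
$$\mathrm E_\pi r^I_\theta(\hat\tau_\pi)\le\mathrm E_\pi r^I_\theta(\hat\tau_{\pi'})\quad\text{for all }\pi,\pi'\in\mathcal P.\tag{1}$$
*Its worst-case risk is $\sup_{\pi\in\mathcal P}\mathrm E_\pi r^D_\theta(\hat\tau_\pi)$. The minimax risk $V_\delta(\mathcal P)$ is the infimum of worst-case risks over mechanisms.*

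Every menu in which each type has a best choice induces such a family. My lower bounds therefore hold however ties are broken.

## 2 Designer's Solution

### 2.1 Two Simple Rules

Under *full discretion*, the investigator may choose any estimator. Under *unbiased estimation*, for a design with propensity $p$, he chooses adjustments $\phi\in\mathbb R^n$ in the Horvitz–Thompson estimator
$$\hat\tau^\phi=\frac1n\sum_{i=1}^n\frac{d_i-p}{p(1-p)}(y_i-\phi_i).\tag{2}$$
Among unbiased estimators he minimizes average variance. Adding further unbiased estimators to the menu, such as sample-splitting estimators, can thus only help the designer.

**Lemma 1** (Risk of the simple rules). *Let $\pi\in\bar\Pi$.*

1. *Under full discretion, the designer's average risk is at most $\sigma^2+\delta^2$ for any target with $|\tilde\tau_\theta-\tau_\theta|\le|\delta|$.*
2. *Under unbiased estimation, it is at most $V^0=\big(\frac{1-p}{p}+\frac{p}{1-p}\big)\sigma^2$ for any square-integrable target.*

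The second bound is the one in Proposition 2 of Spiess (2025). For balanced designs, $V^0=2\sigma^2$.

Neither rule looks optimal. Take a balanced design and a prior with covariance $\varsigma^2\mathbb I$. Putting weight $k$ on the prior mean of $\tau_\theta$ and weight $1-k$ on the best estimator in (2) gives risk $\sigma^2(1+(1-2k)^2)$, which falls at first order in $k$. Asked for his prior mean, the investigator would inflate it by $\delta/k$. But the designer could cap the shrinkage, or lower the estimate or add noise when the data contradict his report. The question is whether any such scheme preserves part of the gain.

### 2.2 Unbiased Estimation as an Exact Solution

My main result is that none does.

**Theorem 1** (Unbiasedness is minimax against a known bias). *For every $n$ and every balanced design, if $|\delta|\ge6\sigma$, then $V_\delta(\Pi)=2\sigma^2$ and unbiased estimation is minimax. More generally, if $|\delta|\ge6\lambda^{-3/2}\sigma$, then $V_\delta(\Pi_\lambda)=2\sigma^2$.*

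For example, if the investigator wants to add $0.2\varsigma$ to the effect, unbiasedness is exactly optimal for all $n\ge900$. The optimal rule depends on neither $\delta$ nor $\varsigma$. The order of the threshold cannot be improved, since full discretion has risk below $2\sigma^2$ whenever $|\delta|<\sigma$.

The second statement shows how much information can be lost. An aligned investigator with a prior in $\Pi_\lambda$ could achieve risk $2\lambda\sigma^2$ without looking at the data. With a large enough known bias, none of this knowledge improves the designer's guarantee.

### 2.3 Full Discretion as an Exact Solution

When the bias is small, the designer might hope to offset some of it, since she knows its size. This also fails.

**Theorem 2** (Discretion is minimax against a small bias). *For every $n$ and every design, if $|\delta|\le\sigma/\sqrt3$, then $V_\delta(\Pi)=\sigma^2+\delta^2$ and full discretion is minimax.*

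For $n\ge2$ and $\sigma/\sqrt3<|\delta|<6\sigma$, I do not determine $V_\delta(\Pi)$, and an intermediate rule may be better there. The next result has no such gap.

### 2.4 Complete Solution with Unequal Variances

**Theorem 3** (All or nothing). *For every $n$, every balanced design, and every $\delta$,*
$$V_\delta(\bar\Pi)=\sigma^2+\min\{\delta^2,\sigma^2\}.$$
*Full discretion is minimax for $|\delta|\le\sigma$, and unbiased estimation is minimax for $|\delta|\ge\sigma$.*

The least favorable priors for Theorem 3 put all uncertainty on one unit. Theorems 1 and 2 show that the optimality of the two rules does not depend on such priors. They use translations of priors under which units are conditionally iid Normal.

The proofs also cover the following variations.

**Corollary 1** (Bounded misalignment and choice of design). *The minimax risks in Theorems 1–3 are unchanged if the designer only knows that $\sup_\theta|\tilde\tau_\theta-\tau_\theta|\le|\delta|$. They are also unchanged if she can offer a menu of pairs of an arbitrary design and an estimator.*

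In these cases, knowing the investigator's preferences is worth no more than knowing a bound on them. Nor is anything gained by letting him choose the design, since any balanced design is optimal.

## 3 Investigator's Incentives

I now describe the argument behind the lower bounds. Write $u=\hat\tau-\tau_\theta$ for the error of an estimator, and $f+m$ for the prior $f$ translated by $m\in\mathbb R^{2n}$.

### 3.1 Reduction to a Single Estimator

Among the translations of a prior, consider a type whose own risk is nearly lowest. No other type can do much better than that by taking his estimator. This turns (1) into a restriction on one estimator.

**Lemma 2** (The best-off type). *Let $\mathcal P$ be closed under translations, let $f\in\mathcal P$, and suppose a mechanism has worst-case risk $R<\infty$. For every $\eta>0$ there is an estimator with $\mathrm E_f[u^2]\le R$ and*
$$\mathrm E_{f+m}[(u-\delta)^2]\ge\mathrm E_f[(u-\delta)^2]-\eta\quad\text{for all }m\in\mathbb R^{2n}.$$

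The choice of $f$ matters. Under Normal priors, rare outcomes are very informative about misreports, which makes punishment cheap (Mirrlees, 1999). I therefore use priors with an exponential tail, a shape familiar from robust estimation (Huber, 1964). Memorylessness then gives a convenient form of the constraint.

**Lemma 3** (Removing an exponential shift). *In the setting of Lemma 2, suppose that $f$ is the law of $\xi-Tv$, where $\xi\sim g$, the vector $v$ is fixed, and $T$ is an independent standard exponential variable. For every $\eta>0$ there is an estimator with $\mathrm E_f[u^2]\le R+\eta$, $\mathrm E_g[u^2]<\infty$, and*
$$\mathrm E_f[u^2]\ge\mathrm E_g[u^2]+2\delta\,(\mathrm E_f[u]-\mathrm E_g[u])-\eta.\tag{3}$$

### 3.2 Least Favorable Priors

Write an arbitrary estimator as $\hat\tau^0+h(z)$, where $\hat\tau^0$ is (2) with $\phi=0$. Let $\varepsilon=\hat\tau^0-\tau_\theta$. Then (3) reads
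$$\mathrm E_f[u^2]\ge\mathrm E_g[\varepsilon^2]+\mathrm E_g[h^2]+2\Big\{\mathrm E_g[\varepsilon h]+\delta\,(\mathrm E_f[h]-\mathrm E_g[h])\Big\}-\eta.\tag{4}$$
Shrinkage makes the first term in braces negative. It also raises the estimate relative to the truth when the effect is low, which tempts types with lower effects and makes the second term positive. Theorem 1 follows if the two terms cancel *for every function $h$*.

To achieve this, I mix two kinds of potential outcomes, built from a common level $a$ and iid centered Normal variables $Z_i$:
$$\begin{aligned}\text{constant effects:}&\quad y_i(1)=a+Z_i,\quad y_i(0)=-a+Z_i,\\ \text{mirrored outcomes:}&\quad y_i(1)=a+Z_i,\quad y_i(0)=-a-Z_i.\end{aligned}$$
Given $a$, the data have the same distribution in both cases. Yet in a balanced design $\hat\tau^0$ is noisy in the first case and has no error in the second.

The benefit of making the estimator less responsive at level $a$ is proportional to the weight that $g$ puts on the noisy case at $a$. The incentive cost is proportional to the density of $a$ under $f$. In the Appendix, I choose the mixture so that benefit and cost agree at every $a$. The resulting prior satisfies the covariance bound when $|\delta|\ge6\sigma$.

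## 4 Extensions

### 4.1 Unbalanced Designs

Against unrestricted targets, unbiasedness is minimax for every treatment probability (Spiess, 2025). Against a known constant bias, balance matters.

**Proposition 1** (Near optimality without balance). *For any design with propensity $p$, let $o=(1-p)/p$ and $\omega^2=(1+o^2+o^{-2})\sigma^2$. Then, for $\delta\ne0$,*
$$V^0-V_\delta(\Pi)\le\frac{76\,\omega^4}{\delta^2}.$$
*If assignments are independent and $p\ne1/2$, there is a constant $c=c(n,p,\varsigma)>0$ such that, for all $\delta$,*
$$V^0-V_\delta(\Pi)\ge\frac{c}{\sigma^2+\delta^2}.$$

With independent assignment, unbiasedness is therefore exactly minimax for some finite $\delta$ if and only if $p=1/2$. The improvement for $p\ne1/2$ comes from using (2) with a propensity moved slightly towards $1/2$. For fixed $\delta\neq0$, the relative gain from any mechanism is $O(1/n)$.

### 4.2 Other Known Preferences

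The investigator may instead favor a particular value, so that $\tilde\tau_\theta$ is constant, or may want to exaggerate the effect by a fixed percentage. In both cases the conflict of interest is unbounded, and balance is not needed.

**Proposition 2** (Any single unbounded conflict suffices). *Suppose the target $\tilde\tau$ is known, and that $\theta\mapsto\tilde\tau_\theta-\tau_\theta$ is Lipschitz and unbounded. For any design with propensity $p$, the minimax risk over $\Pi$ is $V^0$, and unbiased estimation is minimax.*

The proof shows that incentive compatibility forces some type's estimator to respond, in the limit, at least one-for-one to the true effect. A Cramér–Rao argument then applies.

## Conclusion

The minimax case for unbiased estimation does not require uncertainty about what researchers want. In a balanced experiment, a known wish to overstate the effect by a few standard errors makes unbiasedness exactly optimal among all mechanisms. A sufficiently small bias is best tolerated in full.

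Three limitations remain. For the class $\Pi$ and $n\ge2$, the optimal rule between the two thresholds is open. My least favorable priors have infinite support, so the results concern the classes defined here and not their finite-support subsets. Finally, a designer with an informative belief about the investigator's prior may do better on average than the worst-case criterion suggests.

## Appendix

**Conventions.** By reflection and scaling, assume $\delta\ge0$ and $\sigma=1$, so that $\varsigma^2=n$. For lower bounds, fix a mechanism with worst-case risk $R<\infty$.

I use the signed outcomes $w_i(1)=y_i(1)$ and $w_i(0)=-y_i(0)$. This change of coordinates preserves the covariance bounds. The averages of the observed and the missing signed outcomes are
$$\bar w=\frac1n\sum_iw_i(d_i),\qquad\tilde w=\frac1n\sum_iw_i(1-d_i),$$
so that $\tau_\theta=\bar w+\tilde w$. Throughout, $u$ is the error of an estimator.

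**Proof of Lemma 1.** Under full discretion the investigator chooses $\mathrm E_\pi[\tilde\tau_\theta|z]$. The designer's risk is
$$\mathrm E_\pi\operatorname{Var}_\pi(\tau_\theta|z)+\mathrm E_\pi\big[\mathrm E_\pi[\tilde\tau_\theta-\tau_\theta|z]^2\big]\le\mathrm E\operatorname{Var}_\pi(\tilde w|d)+\delta^2,$$
and $\operatorname{Var}_\pi(\tilde w|d)\le n^{-2}\sum_i\varsigma_i^2\le1$.

With $\phi_i^*=(1-p)y_i(1)+py_i(0)$, the error of (2) is
$$\hat\tau^\phi-\tau_\theta=\frac1n\sum_i\frac{d_i-p}{p(1-p)}(\phi_i^*-\phi_i).\tag{5}$$
It has mean zero given $\theta$. The two players' average risks thus differ by a constant, and both are minimized at $\phi=\mathrm E_\pi[\phi^*]$. Let $o=(1-p)/p$. The coefficients on unit $i$'s potential outcomes in (5) have squared norm $(1+o^2)/n^2$ if $d_i=1$, and $(1+o^{-2})/n^2$ otherwise. Conditioning on $d$ and using the covariance bound gives a risk of at most
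$$1+po^2+(1-p)o^{-2}=o+o^{-1}=V^0.\qquad\square$$

**Proof of Lemma 2.** Let $\ell(m)\in[0,\infty)$ be the investigator's average risk when his prior is $f+m$. Choose $m_0$ with $\ell(m_0)\le\inf\ell+\eta$. Define
$$\hat\tau(z)=\hat\tau_{f+m_0}(z+m_0)-\tau_{m_0},$$
where $z+m_0$ adds the corresponding coordinates of $m_0$ to the observed outcomes. The error of $\hat\tau$ at $(\theta,d)$ equals the error of $\hat\tau_{f+m_0}$ at $(\theta+m_0,d)$. I call this operation *recentering*.

It follows that $\mathrm E_f[u^2]\le R$ and $\mathrm E_f[(u-\delta)^2]=\ell(m_0)$. By (1) for the type $f+m_0+m$,
$$\mathrm E_{f+m}[(u-\delta)^2]\ge\ell(m_0+m)\ge\ell(m_0)-\eta.\qquad\square$$

By Tonelli's theorem, the conclusion also holds for a random $m$ drawn independently of everything else.

**Proof of Lemma 3.** Take the estimator from Lemma 2 with tolerance $\eta_0$, and fix $r>0$. Put
$$F(t)=\mathrm E_{f-tv}[(u-\delta)^2],\qquad G(t)=\mathrm E_{g-tv}[(u-\delta)^2].$$
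Memorylessness gives
$$F(0)=\int_0^re^{-t}G(t)\,dt+e^{-r}F(r).$$
Since $F(0)<\infty$ and $F(r)\ge F(0)-\eta_0$, the integral is at most $(1-e^{-r})F(0)+\eta_0$. Hence some $t\in[0,r]$ satisfies
$$G(t)\le F(0)+\frac{\eta_0}{1-e^{-r}}\le F(t)+\eta_0+\frac{\eta_0}{1-e^{-r}}.$$
The density of $T+t$ is at most $e^t$ times that of $T$, so $\mathrm E_{f-tv}[u^2]\le e^rR$.

Recenter at $-tv$, and choose first $r$ and then $\eta_0$ small. We obtain an estimator with $\mathrm E_f[u^2]\le R+\eta$ and $\mathrm E_g[(u-\delta)^2]\le\mathrm E_f[(u-\delta)^2]+\eta$. Expanding the squares gives (3). $\square$

**Proof of Theorem 1.** Lemma 1 gives the upper bound. I prove $R\ge2$ for an arbitrary design.

*1. The priors.* Set
$$q=\frac2{2+\lambda},\qquad\kappa=\frac1{2q},\qquad B=\frac1{(1-q)\delta}.$$
Then $2\kappa(1-q)=\lambda/2$. The assumption $\delta\ge6\lambda^{-3/2}$ gives $B\le3/(\lambda\delta)\le\sqrt\lambda/2$.

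Take independent variables $I\sim\text{Bernoulli}(q)$, standard exponentials $T_0$ and $T$, and $Z_1,\dots,Z_n\sim\mathcal N(0,n\kappa)$. Let
$$w_i(1)=a+Z_i,\qquad w_i(0)=a+(1-2I)Z_i,$$
where $a=-BIT_0$ under $g$, and $a=-BIT_0-T/\delta$ under $f$. These priors have the form in Lemma 3, with every coordinate of $v$ equal to $1/\delta$. Under $f$, for $s\ge0$,
$$\mathrm E_f[e^{sa}]=\Big(1-q+\frac q{1+Bs}\Big)\frac1{1+(1-q)Bs}=\frac1{1+Bs}.$$
Thus $a$ has the law of $-BT_0$ under $f$. This is also its law under $g$ given $I=1$.

*2. The covariance bound.* Use the orthonormal coordinates
$$A_i=\frac{w_i(1)+w_i(0)}{\sqrt2}=\sqrt2\,(a+(1-I)Z_i),\qquad D_i=\frac{w_i(1)-w_i(0)}{\sqrt2}=\sqrt2\,IZ_i.$$
Under $f$,
$$\operatorname{Cov}(A,D)=0,\qquad\operatorname{Var}(D)=n\mathbb I,\qquad\operatorname{Var}(A)=\frac{n\lambda}2\mathbb I+2B^2\mathbf 1\mathbf 1'.$$
The largest eigenvalue of $\operatorname{Var}(A)$ is $n(\lambda/2+2B^2)\le n\lambda$, so $f\in\Pi$. Since $\tau_\theta=\sqrt2\,\mathbf 1'A/n$, we also have $\operatorname{Var}_f(\tau_\theta)\le2\lambda$. Hence $f\in\Pi_\lambda$.

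*3. The cancellation.* Write the estimator from Lemma 3 as $2\bar w+h(z)$, so that $u=\varepsilon+h$ with
$$\varepsilon=\bar w-\tilde w=2I(\bar w-a).$$
Under both priors, given $(I,a,d)$, the observed signed outcomes are iid $\mathcal N(a,n\kappa)$. Therefore $\varepsilon$ has mean zero and variance $4q\kappa=2$ under both. It follows that $h$ is square-integrable under both and that (4) holds.

The deviations $(w_i(d_i)-\bar w)_i$, the assignment, and the seed are jointly independent of $(I,a,\bar w)$, and have the same law under $f$ and $g$. Let $\bar h(x)$ be the average of $h$ over them at $\bar w=x$. Let $\psi$ be the $\mathcal N(0,\kappa)$ density, and put
$$k(x)=\int_0^\infty e^{-t}\psi(x+Bt)\,dt.$$
By Step 1, $\bar w$ has density $k$ under $f$ and density $qk+(1-q)\psi$ under $g$. Hence
$$\delta\,(\mathrm E_f[h]-\mathrm E_g[h])=\frac1B\int\bar h\,(k-\psi).$$
Next use $x\psi(x)=-\kappa\psi'(x)$, as in Stein's (1981) identity, and integrate by parts in $t$:
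$$\int_0^\infty e^{-t}(x+Bt)\psi(x+Bt)\,dt=-\frac\kappa B\,(k(x)-\psi(x)).$$
Since $2q\kappa=1$,
$$\mathrm E_g[\varepsilon h]=2q\,\mathrm E_g[(\bar w-a)h\mid I=1]=-\frac1B\int\bar h\,(k-\psi).$$
The braces in (4) therefore vanish, and $R+\eta\ge2+\mathrm E_g[h^2]-\eta$. Let $\eta\to0$. $\square$

The lower bounds for full discretion share the following step.

**Lemma 4.** *Let $\mathcal P$ be closed under translations. Let $f\in\mathcal P$ satisfy $\mathrm E_f[\tilde w|z]=\mu$ for a constant $\mu$, and $\operatorname{Var}_f(\tilde w)=1$. Suppose that for every $b>0$ there is an independent random translation that*

- *lowers $\tilde w$ by exactly $b$, and*
- *yields a law of the data that is at most $e^{Lb}$ times their law under $f$.*

*Then $V_\delta(\mathcal P)\ge1+\delta^2$ for $0\le\delta\le1/L$.*

*Proof.* Take the estimator from Lemma 2 with $\eta=b^2$, and write it as $\bar w+\mu+\delta+h(z)$. Then $u-\delta=h-(\tilde w-\mu)$, so
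$$\mathrm E_f[u^2]=1+\mathrm E_f[(h+\delta)^2],\qquad\mathrm E_f[(u-\delta)^2]=1+\mathrm E_f[h^2].$$
After the translation, $\tilde w-\mu+b$ has variance one and mean zero given the data. The investigator's risk is then at most $1+e^{Lb}\mathrm E_f[(h+b)^2]$. Lemma 2 yields
$$\mathrm E_f[(h+b)^2]\ge e^{-Lb}(\mathrm E_f[h^2]-b^2)\ge(1-Lb)\mathrm E_f[h^2]-b^2,$$
that is, $2\mathrm E_f[h]\ge-L\,\mathrm E_f[h^2]-2b$. Therefore
$$R\ge1+\delta^2+(1-\delta L)\mathrm E_f[h^2]-2\delta b\ge1+\delta^2-2\delta b.$$
Let $b\to0$. $\square$

**Proof of Theorem 2.** Lemma 1 gives the upper bound. For the lower bound, let $S>0$ have the Gamma density $\gamma(s)\propto\sqrt s\,e^{-3s/2}$, which has mean one. Under $f$, let all $2n$ signed outcomes be iid $\mathcal N(0,nS)$ given $S$. Then $f\in\Pi$, $\mathrm E_f[\tilde w|z]=0$, and $\operatorname{Var}_f(\tilde w)=1$.

Given $b>0$, let $r=b/\sqrt3$ and $H=\mathbb I-\mathbf 1\mathbf 1'/n$. Draw $\zeta\sim\mathcal N(0,nrH)$ and add $\zeta_i-b$ to both signed outcomes of unit $i$. Since $\sum_i\zeta_i=0$, this lowers $\tilde w$ by $b$.

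Fix $d$, and compare the translated data at $S=s$ with the original data at $S=s+r$. In both, the deviations from $\bar w$ are $\mathcal N(0,n(s+r)H)$ and independent of $\bar w$. The average $\bar w$ is $\mathcal N(-b,s)$ in the former and $\mathcal N(0,s+r)$ in the latter. The likelihood ratio at $\bar w=x$ is thus
$$\sqrt{\frac{s+r}s}\exp\Big(\frac{x^2}{2(s+r)}-\frac{(x+b)^2}{2s}\Big)\le\sqrt{\frac{s+r}s}\;e^{b^2/(2r)},$$
because $x^2/(s+r)\le(x+b)^2/s+b^2/r$ by Cauchy–Schwarz. Moreover,
$$\gamma(s)\sqrt{(s+r)/s}=e^{3r/2}\gamma(s+r).$$
Integrating over $s$ bounds the law of the translated data by $e^{b^2/(2r)+3r/2}=e^{\sqrt3b}$ times the original law. Apply Lemma 4 with $L=\sqrt3$. $\square$

**Proof of Theorem 3.** Lemma 1 gives the upper bound. I prove the lower bound for an arbitrary design.

Let $X_1,X_0$ be independent standard exponentials. Under $f$, set $w_1(1)=-nX_1$ and $w_1(0)=-nX_0$, and set all other outcomes to zero. Then $f\in\bar\Pi$, with $\varsigma_1^2=n^2$ and all other $\varsigma_i=0$. The variables $X=-\bar w$ and $X'=-\tilde w$ are independent standard exponentials, independent of $d$. Consider the translations that lower both signed outcomes of unit 1 by $nj$, for $j\geq0$.

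*Case $\delta\le1$.* The translation $j=b$ lowers $\tilde w$ by $b$, and the density of $X+b$ is at most $e^b$ times that of $X$. Apply Lemma 4 with $L=1$.

*Case $\delta>1$.* Put $c=\delta-1$. Write the estimator from Lemma 2 as $2\bar w+h(-\bar w)$, suppressing its dependence on $d$ and the seed. After translation by $j$, its error is $X'-X+h(X+j)$. The investigator's risk is then
$$2+\delta^2+\mathrm E\big[h(X+j)^2-2(X+c)\,h(X+j)\big].\tag{6}$$
Draw $j$ from the exponential density $\nu(j)=(\delta/c)e^{-\delta j/c}$. For $x>0$,
$$\int_0^xe^{-(x-j)}\nu(j)\,dj=\delta e^{-x}(1-e^{-x/c})\le\delta e^{-x},$$
$$\int_0^x(x-j+c)\,e^{-(x-j)}\nu(j)\,dj=\frac\delta c\,e^{-x}\Big[-c(x-j)e^{-j/c}\Big]_{j=0}^{j=x}=\delta xe^{-x}.$$
Writing $h=h(X)$, the expectation in (6), averaged over $j$, is thus at most $\delta\,\mathrm E[h^2-2Xh]$. Comparing with $j=0$ through Lemma 2 gives
$$\delta\,\mathrm E[h^2-2Xh]\ge\mathrm E[h^2-2Xh]-2c\,\mathrm E[h]-\eta.$$
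Hence $\mathrm E[h^2-2(X-1)h]\ge-\eta/c$, and
$$R\ge\mathrm E_f[u^2]=2+\mathrm E[h^2-2(X-1)h]\ge2-\eta/c.$$
Let $\eta\to0$. $\square$

**Proof of Corollary 1.** The bounded class of targets contains $\tau_\theta+\delta$, which gives the lower bounds. Lemma 1 gives the upper bounds.

If menu items also specify a design, the proof of Lemma 2 selects one design together with the estimator. All later steps concern this one pair, and the three lower bounds were proved for arbitrary designs. $\square$

**Preliminaries for Propositions 1 and 2.** Let $M\in\mathbb R^{2n}$ have entry $o/n$ for each $w_i(1)$ and entry $1/(on)$ for each $w_i(0)$. The error of $\hat\tau^0$ is $\varepsilon=c_d'w$, where $c_d$ equals $M$ on the observed coordinates and $-1/n$ on the missing ones. We have
$$\mathrm E[c_d]=0,\qquad\varsigma^2\,\mathrm E\|c_d\|^2=V^0\le\omega^2,\qquad\varsigma\|c_d\|\le\omega,\qquad\varsigma\|M\|\le\omega.$$
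Take $s,b>0$ with $s^2+b^2\|M\|^2\le\varsigma^2$. Let $g$ be the law of $\xi\sim\mathcal N(0,s^2\mathbb I)$, and let $f$ be the law of $\xi-bTM$ for an independent standard exponential $T$. Then $f\in\Pi$ and
$$\mathrm E_f[\varepsilon^2]\ge\mathrm E_g[\varepsilon^2]=(s^2/\varsigma^2)V^0.$$

I use two identities, in which $\mathrm E_f$ refers to the joint law with $(\xi,T)$. First, $f$ has density $\int_0^\infty e^{-t}g(w+btM)\,dt$. Integrating by parts in $t$ gives
$$\mathrm E_f[\Phi]-\mathrm E_g[\Phi]=-\frac b{s^2}\mathrm E_f[\Phi\,M'\xi]\tag{7}$$
for any function $\Phi$ of $(\theta,z)$ such that $\Phi$ and $\Phi M'\xi$ are integrable under $f$.

Second, the missing coordinates of $\xi$ have mean zero given $z$. For square-integrable $h(z)$, this implies
$$\mathrm E_f[h\,M'\xi]=\mathrm E_f[h\,c_d'\xi]=\mathrm E_f[h\,(\varepsilon+bT\,c_d'M)].\tag{8}$$

**Proof of Proposition 1.** *Upper bound on the gain.* The claim is trivial if $\delta\le2\omega$. Otherwise take
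$$s^2=\varsigma^2(1-4\omega^2/\delta^2),\qquad b=2s^2/\delta,$$
which satisfy $s^2+b^2\|M\|^2\le\varsigma^2$. Write the estimator from Lemma 3 as $\hat\tau^0+h$. Adding $\mathrm E_f[u^2]$ to both sides of (4) and dropping $\mathrm E_g[h^2]$ gives
$$2R+3\eta\ge2\mathrm E_g[\varepsilon^2]+\mathrm E_f[h^2]+2\mathrm E_f[\varepsilon h]+2\mathrm E_g[\varepsilon h]+2\delta(\mathrm E_f[h]-\mathrm E_g[h]).$$
Apply (7) to $\Phi=\varepsilon h$, and apply (7) and (8) to $\Phi=h$. The right-hand side becomes
$$2\mathrm E_g[\varepsilon^2]+\mathrm E_f[h^2+2h\,\Xi],\qquad\Xi=\frac2\delta\big(\varepsilon\,M'\xi-2s^2T\,c_d'M\big).$$
This is at least $2\mathrm E_g[\varepsilon^2]-\mathrm E_f[\Xi^2]$.

To bound $\Xi$, substitute $\varepsilon=c_d'\xi-bTc_d'M$. Use Normal fourth moments, $\mathrm E[T^2]=2$, and $b\|M\|\le\varsigma$. By the triangle inequality,
$$\mathrm E_f[\Xi^2]^{1/2}\le\frac2\delta\,(\sqrt3+\sqrt2+2\sqrt2)\,\omega^2\le\frac{12\,\omega^2}\delta.$$
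Letting $\eta\to0$,
$$R\ge(1-4\omega^2/\delta^2)V^0-72\,\omega^4/\delta^2\ge V^0-76\,\omega^4/\delta^2.$$

*Lower bound on the gain.* Offer the menu (2) with $p$ replaced by $\check p$, and let $\check o=(1-\check p)/\check p$. The algebraic identity (5) holds with $\check p$ in place of $p$, including in $\phi^*$. Split the error into its mean $P(d)$ given $d$ and a remainder. The remainder does not depend on $\phi$. As in Lemma 1, its second moment is at most
$$\Psi(\check p)=1+p\check o^2+(1-p)\check o^{-2}.$$

Through $\phi$, the investigator can choose any $P(d)=\sum_i\beta_i(d_i-\check p)$. He minimizes $\mathrm E[(P-\delta)^2]$, so $\mathrm E[P^2]=\delta\,\mathrm E[P]$. Independence of assignments gives
$$\mathrm E[P]^2\le n(p-\check p)^2\|\beta\|^2\le\frac{n(p-\check p)^2}{p(1-p)}\mathrm E[P^2].$$
Together these bound $\mathrm E[P^2]$, and the designer's risk is at most
$$\Psi(\check p)+\frac{n\delta^2(p-\check p)^2}{p(1-p)}.$$
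Here $\Psi(p)=V^0$. The derivative of $\Psi$ with respect to $\check o$ at $o$ is $2(1-p)(1-o^{-3})$, which is nonzero for $p\ne1/2$. Moving $\check p$ towards $1/2$ by a small constant multiple of $1/(1+\delta^2)$ proves the claim. $\square$

**Proof of Proposition 2.** Lemma 1 gives the upper bound. Let $C(\theta)=\tilde\tau_\theta-\tau_\theta$, which by reflection we may take to be unbounded above. The investigator minimizes the expectation of $u^2-2Cu$.

Take $f$ as in the preliminaries, with $b$ small and $s^2=\varsigma^2-b^2\|M\|^2$. Fix $r\in(0,1)$, an integer $N$, and a point $m_0$ with $C(m_0)>0$. For $j=0,\dots,N$, let $\mathrm E_j$ refer to the prior $f+m_0-jrbM$, and let $u_j$ be the error of that type's estimator.

We have $\mathrm E_j[u_j^2]\le R$, and the exponential component gives $\mathrm E_{j+1}[u_j^2]\le e^rR$. Since $C$ is Lipschitz, $\mathrm E_j[(C-C(m_0))^2]$ is bounded uniformly in $m_0$. Dividing the constraint (1) of type $j+1$ by $2C(m_0)$ therefore gives
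$$\mathrm E_{j+1}[u_j]\le\mathrm E_{j+1}[u_{j+1}]+K/C(m_0),$$
where $K$ does not depend on $m_0$. Since $|\mathrm E_j[u_j]|\le\sqrt R$ for all $j$, some $j<N$ has
$$\mathrm E_{j+1}[u_{j+1}]-\mathrm E_j[u_j]\le2\sqrt R/N.$$
Choose first $N$ and then $C(m_0)$ large, and recenter type $j$'s estimator. For every $r$, we obtain an estimator $\hat\tau^0+h$ with
$$\mathrm E_f[u^2]\le R,\qquad\mathrm E_{f-rbM}[h]-\mathrm E_f[h]\le r^2.$$

The likelihood ratio for shifting $\xi$ by $-rbM$ equals $1-rbM'\xi/s^2+O(r^2)$ in $L^2$, and $\mathrm E_f[h^2]$ is bounded uniformly in $r$. Hence $\mathrm E_f[hM'\xi]\ge-O(r)$. By (8),
$$\begin{aligned}R&\ge\mathrm E_f[\varepsilon^2]+\mathrm E_f[h^2]+2\mathrm E_f[hM'\xi]-2b\,\mathrm E_f[hT\,c_d'M]\\&\ge\frac{s^2}{\varsigma^2}V^0-b^2\,\mathrm E[(T\,c_d'M)^2]-O(r).\end{aligned}$$
Letting $r\to0$ and then $b\to0$ gives $R\ge V^0$. $\square$
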